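# Regression from a Dependent Sample with Unknown Multiplicative Noise: Identification and Pointwise Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each unit of a stationary ergodic series is recorded with an unknown probability $\omega(x,y)$, bounded away from zero, and only the order of the records is kept. We assume that the design is an exogenous Markov chain. We give a sufficient condition for the records to determine the regression function, and the condition is also necessary when $\sup\omega<1$. It holds, for example, when the design is not i.i.d. and the errors are additive, Gaussian, serially correlated and independent of the design. For Markov populations with finitely many response values, under boundedness, smoothness and stability conditions on the transition density, we construct an estimator that attains the classical pointwise rate uniformly over measurable $\omega$. A thresholded version is adaptive up to a logarithmic factor.

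## 1. Introduction

Let $Z_t=(U_t,V_t)$, $t\in\mathbb Z$, be a strictly stationary process in $[0,1]^d\times\mathbb R$, called the population. Write $g$ and $h$ for the laws of $Z_0$ and $U_0$, and also for their densities when these exist. For a known function $\rho$ with $\mathbb E|\rho(V_0)|<\infty$, the target is

$$r(x)=\mathbb E[\rho(V_0)\mid U_0=x]=\int\rho(y)\,g(dy\mid x).\tag{1}$$

In the model with multiplicative noise, one observes instead a stationary sequence $W_i=(X_i,Y_i)$ with marginal law

$$f=\omega g/\mu,\qquad \mu=\mathbb E\,\omega(Z_0).\tag{2}$$

Chen and Kou [1] estimate $r\in B^s_{p,q}$ from strongly mixing data of this kind. They obtain the pointwise rate $n^{-2\nu/(2\nu+d)}$, where $\nu=s-d/p$. Like the earlier estimators of Chaubey et al. [2], theirs divide by $\omega$, so the noise must be known. This looks unavoidable, since (2) does not separate $\omega$ from $g$. However, (2) describes a single observation, and the data in [1] are dependent. We ask: **when does the dependence in the sample make it unnecessary to know $\omega$?**

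We answer this question for populations in which the design is a Markov chain that receives no feedback from the response. Such a design works as a clock. Where $\omega$ is small, more units are lost between two records, and the design has more time to move. Selection on the response therefore produces an apparent feedback from the response to the design. Theorem 3 determines exactly how much of $\omega$ this feedback reveals.

Existing approaches to unknown selection use other information. Tang et al. [3], d'Haultfœuille [4] and Breunig et al. [5] need a variable that does not enter the selection probability. Zhang et al. [6] study additive noise with selection on the outcome alone. Ma et al. [7] allow arbitrary selection and use Gaussian tails, which gives logarithmic rates for a mean. The closest identification result we know is due to Li et al. [8], who use the other coordinates of a dependent vector as shadow variables. They observe which coordinates are missing, whereas here the lost units leave no trace.

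Unobserved sampling times are treated by Barsotti et al. [9], for gaps independent of a finite chain, and by Duffie and Glynn [10], for parametric Markov processes sampled at a state-dependent intensity. Lemma 10 below is a discrete-time relative of the moment identity in [10]. In the present paper, $\omega$ is an arbitrary function of both variables, the design kernel is unknown, and the response need not follow an additive or parametric model.

### 1.1. Selection and Assumptions

We use the usual selection mechanism behind (2).

**Definition 1.** Let $\vartheta_t$ be i.i.d. uniform on $[0,1]$ and independent of the population. Unit $t$ is retained if $\vartheta_t\le\omega(Z_t)$. Let $\mathbb P^0$ denote probability conditional on the retention of unit $0$, and let $\cdots<T_{-1}<T_0=0<T_1<\cdots$ be the retained times. The *$\omega$-sample* is the sequence $W_i=Z_{T_i}$ under $\mathbb P^0$. The times $T_i$ are not observed.

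By the standard properties of induced transformations [11], the sample is stationary with marginal (2), and it is ergodic if the population is. The $\omega'$-sample of a $\lambda$-sample is a $\lambda\omega'$-sample. Put $\mathcal F_t=\sigma(Z_s:s\le t)$ and $\mathcal G_0=\sigma(W_i:i\le0)$.

Identification is studied under two assumptions.

**C1.** The population is ergodic, and $\mathbb P(U_1\in\cdot\mid\mathcal F_0)=H(U_0,\cdot)$ for some unknown kernel $H$.

**C2.** The function $\omega$ is measurable, and $c_1\le\omega\le1$ for some $c_1>0$.

Thus the design is a Markov chain that is not caused by the response in the sense of Granger [12]. The response may depend on the whole past. Call a bounded $\mathcal F_0$-measurable variable $\zeta$ a *residual* if $\mathbb E[\zeta\mid U_0]=0$. The answer to our question is governed by the linear space

$$\mathcal N=\Big\{\eta\in L^\infty(g):\ \mathbb E[\eta(Z_1)\mid U_1]=0,\ \ \mathbb E[\zeta\,\eta(Z_1)\mid U_1]\text{ is a.s. constant for every residual }\zeta\Big\}.\tag{3}$$

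This space does not involve $\omega$. Three further assumptions are used only for the convergence rates.

**C3.** The response takes values in a known finite set $\mathcal Y$, and $(Z_t)$ is Markov. With respect to Lebesgue measure in $x$ and counting measure in $y$, the pair $(Z_0,Z_1)$ has density $g(z')g(z)k(z',z)$, where $0<c_2\le g,k\le c_3$. Each $g(y\mid\cdot)$ is continuous.

**C4.** As a function of $x'$ alone, and as a function of $x$ alone, $k((x',y'),(x,y))$ has norm $\|\cdot\|_\nu\le c_4$. This norm is defined in Section 1.2.

**C5.** Let $\Pi F=F-\mathbb E[F(Z_0)\mid U_0=\cdot\,]$ and $\Lambda_xv=\Pi\sum_yv(x,y)k(\cdot,(x,y))$. There is $c_5>0$ such that, for every bounded $v$ with $\sum_yv(x,y)\equiv0$,

$$\iint\|\Lambda_xv-\Lambda_{\tilde x}v\|_{L^2(g)}^2\,dx\,d\tilde x\ \ge\ c_5\|v\|_2^2.\tag{4}$$

For $v(x,y)=\eta(x,y)g(y\mid x)$, the quantity $\mathbb E[\zeta\eta(Z_1)\mid U_1=x]$ is the $L^2(g)$ inner product of $\mathbb E[\zeta\mid Z_0=\cdot\,]$ and $\Lambda_xv$. Hence C5 is a quantitative form of $\mathcal N=\{0\}$.

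### 1.2. Piecewise Polynomials and Smoothness

Fix an integer $m\ge1$ and $0<\nu_0\le m$. For $\nu\in[\nu_0,m]$ and a continuous function $F$ on $[0,1]^d$, set

$$\|F\|_\nu=\|F\|_\infty+\sup_{t\neq0}|t|^{-\nu}\|\Delta_t^{m+1}F\|_\infty,$$

where the finite differences are taken inside the cube. For functions of $(x,y)$, take the maximum over $y$. This is a norm of $B^\nu_{\infty,\infty}$, so it is bounded on every ball of $B^s_{p,q}$ with $s-d/p=\nu$.

Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-j}$. Put $\mathcal V_j^0=\{u\in\mathcal V_j:\int u=0\}$. The inequalities of Whitney and Marchaud give the following standard fact; see [13].

**Lemma 2.** *The functions with $\|F\|_\nu\le1$ for some $\nu\in[\nu_0,m]$ are equicontinuous. Each lies within uniform distance $C2^{-j\nu}$ of $\mathcal V_j$, where $C=C(m,d)$.*

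## 2. Estimators and Theorems

Suppose that C1–C3 hold. Call a function $\xi$ *balanced* if $\mathbb E^0[\xi(W_0)\{u(X_0)-u(X_1)\}]=0$ for all bounded $u$. Identity (15) below shows that, for every balanced $\xi$,

$$\sum_yg(y\mid x)\,\mathbb E^0[\xi(W_0)\mid W_1=(x,y)]\quad\text{does not depend on }x.\tag{5}$$

These are linear equations for $g(y\mid x)$ whose coefficients are determined by the law of the sample. As in [3], we condition on the variables that drive the selection.

Fix a level $\ell$. Let $\chi_1,\dots,\chi_L$ be the indicators of the sets $I\times\{y\}$, where $I$ is a dyadic cube of side $2^{-\ell}$ and $y\in\mathcal Y$. Given $W_1,\dots,W_n$, put $N=\lfloor n/2\rfloor$. The estimator at level $j$ is built in three steps.

*Step 1 (balancing).* In this step only, read $X_{N+1}$ as $X_1$. For each $l$, find $\hat\gamma_l\in\mathcal V_j^0$ such that $\hat\xi_l=\chi_l-\hat\gamma_l$ satisfies

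$$\sum_{i=1}^N\hat\xi_l(W_i)\{u(X_i)-u(X_{i+1})\}=0\qquad\text{for all }u\in\mathcal V_j^0.\tag{6}$$

If this square system is singular, set $\hat\gamma_l=0$.

*Step 2 (backward regression).* Let $\hat M_{l,y}\in\mathcal V_j$ be the least squares fit of $\hat\xi_l(W_i)$ on $X_{i+1}$, over the indices $N<i<2N$ with $Y_{i+1}=y$. These functions form an $L\times|\mathcal Y|$ matrix $\hat M(x)$.

*Step 3 (solving (5)).* Let $\mathcal S$ be the set of probability vectors on $\mathcal Y$, and define

$$\hat c=\arg\min_{c\in\mathbb R^L}\int\min_{\theta\in\mathcal S}|\hat M(x)\theta-c|^2dx,\qquad \hat g(\cdot\mid x)=\arg\min_{\theta\in\mathcal S}|\hat M(x)\theta-\hat c|,$$

$$\hat r_j(x)=\sum_y\rho(y)\hat g(y\mid x).$$

All the minimizations are convex, and ties are resolved by least norm.

For the adaptive estimator, divide the sample into $B=\lceil\ln n\rceil$ consecutive blocks of length $n'=\lfloor n/B\rfloor$. Let $\tilde r_j(x)$ be a median of the $B$ values of $\hat r_j(x)$ computed on these blocks. Let $j_1$ be the largest integer with $2^{j_1d}\le n'/(\ln n')^2$, and put $t_j=(2^{jd}\ln n/n)^{1/2}$. Combining this familiar median device with hard thresholding, as used in [1], we set

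$$\hat r^{\,\mathrm{non}}=\tilde r_0+\sum_{j=0}^{j_1-1}(\tilde r_{j+1}-\tilde r_j)\,\mathbf 1\{|\tilde r_{j+1}-\tilde r_j|\ge\kappa t_j\}.$$

Neither estimator uses $\omega$, $h$ or $H$.

A *model* is a pair consisting of a population and a noise that satisfy C1 and C2. We say that $r$ is *identified* at a model if every model with the same sample law has the same regression function $h$-almost everywhere.

**Theorem 3.** *Consider a model with noise $\omega$, and let $\mathcal N$ be given by (3).*

*(i) Every model with the same sample law has conditional law*

$$g'(dy\mid x)=\{1+\eta(x,y)\}\,g(dy\mid x)\qquad\text{for some }\eta\in\mathcal N.\tag{7}$$

*(ii) Suppose that $\bar c=\sup\omega<1$. Then every $\eta\in\mathcal N$ with $|\eta|\le(1-\bar c)/(1+\bar c)$ occurs in (7), for a model with the same sample law and the same $h$.*

*Consequently, $r$ is identified if $\mathbb E[\rho(V_0)\eta(Z_0)\mid U_0]=0$ for all $\eta\in\mathcal N$. When $\sup\omega<1$, this condition is also necessary. If $\mathcal N=\{0\}$, the sample law determines $g(dy\mid x)$, and it determines $\omega$ up to a factor depending only on $x$.*

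Call a stationary sequence $(\epsilon_t)$ *complete* if $b(\epsilon_1)=0$ a.s. whenever $b$ is bounded and $\mathbb E[b(\epsilon_1)\mid\epsilon_t,\,t\le0]=0$.

**Corollary 4.** *Assume C1 and C2. Let $V_t=G(U_t,\epsilon_t)$, where $G$ is measurable and strictly increasing in its second argument, and $(\epsilon_t)$ is stationary and independent of $(U_t)$. Then $\mathcal N=\{0\}$ if and only if the errors are complete and the design is not i.i.d. Every stationary Gaussian sequence that is not i.i.d. is complete.*

From now on, $A\lesssim A'$ means $A\le CA'$. The constant may depend on $c_1,\dots,c_5,m,\nu_0,d,\mathcal Y,\rho,\ell$ and $\kappa$, but on nothing else.

**Theorem 5.** *Assume C1–C5 with $\nu\in[\nu_0,m]$. Choose $\ell$, and then $\kappa$, sufficiently large in terms of $c_1,\dots,c_5,m,\nu_0,d,\mathcal Y,\rho$. For large $n$ and $2^j\sim n^{1/(2\nu+d)}$,*

$$\sup_x\mathbb E^0|\hat r_j(x)-r(x)|^2\lesssim n^{-2\nu/(2\nu+d)}.\tag{8}$$

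*The thresholded estimator, which does not use $\nu$, satisfies*

$$\sup_x\mathbb E^0|\hat r^{\,\mathrm{non}}(x)-r(x)|^2\lesssim(\ln n/n)^{2\nu/(2\nu+d)}.\tag{9}$$

*Suppose that $\mathcal Y=\{0,1\}$ and $\rho(y)=y$, that $c_2,c_5$ are small enough, and that $c_3,c_4$ are large enough. Then the rate in (8) is minimax at every $x$, even if it is known that $\omega\equiv1$.*

*Remark 6.* Both kinds of dependence matter. If $V_1$ is independent of $\mathcal F_0$ given $U_1$, then $\mathcal N$ contains every bounded $\eta$ with $\mathbb E[\eta\mid U_1]=0$. If $V_t=r(U_t)+\epsilon_t$, with an i.i.d. design independent of nondegenerate errors, then $\mathcal N$ contains all bounded centered functions of $\epsilon_1$. The level of $r$ is then lost when $\sup\omega<1$. By Theorem 3(ii), knowing $h$, as in [1], repairs neither failure.

*Remark 7.* When $\mathcal N=\{0\}$, the sample itself satisfies C1 if and only if $\omega$ depends only on $x$, up to a $g$-null set. Indeed, a sample that satisfies C1 is a competing population with $\omega'\equiv1$, so Theorem 3 applies. The converse follows from Lemma 10, with $F=u(x)$ and $\phi$ the fixed point of $\phi=H\{\omega u+(1-\omega)\phi\}$. Thus the presence of selection on the response can be read from the law of the records.

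*Remark 8.* Lemma 14 verifies C5 for binary chains satisfying C3 in which the design is not i.i.d. and the previous response shifts the success probability by an amount $\pi_1(x)$ bounded away from zero. For such chains, under C4, the absolute probability $r(x)$ is estimable at the usual rate under arbitrarily rough, unknown sampling rates for cases and controls. In an independent case-control sample, even the logistic intercept is unidentified [14].

Theorem 5 requires smoothness of $k$, whereas [1] requires it only of $r$. For continuous responses we prove identification and claim no rate.

## 3. Auxiliary Results

The first two lemmas require only stationarity and C2.

**Lemma 9.** *If $D$ is bounded and $\mathcal F_0$-measurable, and $\mathbb E^0[D\mid\mathcal G_0]=0$, then $D=0$ a.s.*

*Proof.* For bounded functions $\phi_0,\dots,\phi_l$, the series

$$\Psi(s)=\sum_{j_1,\dots,j_l\ge1}\Big(\prod_{i=1}^ls_i^{j_i-1}\Big)\,\mathbb E\Big[D\phi_0(Z_0)\prod_{i=1}^l\phi_i(Z_{-j_1-\dots-j_i})\Big]$$

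is analytic in the open unit polydisc.

Fix $a_1,\dots,a_l\in(0,c_1)$. Scan $W_{-1},W_{-2},\dots$ and mark $l$ records with additional independent coins. While looking for the $i$th mark, mark the current record $w$ with probability $a_i/\omega(w)$. Each population unit met at this stage is then marked with probability $a_i$, whatever its value. The population gaps between marks are therefore independent geometric variables, independent of the population.

The marked values $W_1^*,\dots,W_l^*$ depend only on $\mathcal G_0$ and the additional coins. Hence

$$0=\mu\,\mathbb E^0\Big[D\,\frac{\phi_0(W_0)}{\omega(W_0)}\prod_{i=1}^l\phi_i(W_i^*)\Big]=a_1\cdots a_l\,\Psi(1-a_1,\dots,1-a_l).$$

So $\Psi$ vanishes on an open real box, and therefore everywhere. In particular $\Psi(0)=0$ for all choices of $l$ and $\phi_i$. The monotone class theorem gives $D=0$. □

**Lemma 10.** *For bounded functions $F(z)$ and $\phi(x)$, the relation $\mathbb E^0[F(W_1)\mid\mathcal G_0]=\phi(X_0)$ holds if and only if*

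$$\mathbb E\big[\omega(Z_1)F(Z_1)+\{1-\omega(Z_1)\}\phi(U_1)\mid\mathcal F_0\big]=\phi(U_0).\tag{10}$$

*Proof.* Let $\Phi_t$ be the conditional mean, given $\mathcal F_t$, of $F$ at the first unit retained after time $t$. The coins up to time $0$ are independent of the population and of the later coins, so $\mathbb E^0[F(W_1)\mid\mathcal G_0]=\mathbb E^0[\Phi_0\mid\mathcal G_0]$. By Lemma 9, the first relation is equivalent to $\Phi_0=\phi(U_0)$. Moreover,

$$\Phi_0=\mathbb E\big[\omega(Z_1)F(Z_1)+\{1-\omega(Z_1)\}\Phi_1\mid\mathcal F_0\big].$$

If $\Phi_0=\phi(U_0)$, this recursion and stationarity give (10). Conversely, subtracting (10) from the recursion gives $\|\Phi_0-\phi(U_0)\|_\infty\le(1-c_1)\|\Phi_0-\phi(U_0)\|_\infty$, so $\Phi_0=\phi(U_0)$. □

In Lemmas 11–13 we assume C1–C5. Let $PF(z')=\int k(z',z)F(z)g(z)\,dz$, and let $\bar\omega$ denote multiplication by $1-\omega$. Put

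$$A=(I-P\bar\omega)^{-1}=\sum_{t\ge0}(P\bar\omega)^t.$$

Summing over the number of lost units shows that the sample is Markov with operator $Q=AP\omega$. Therefore

$$I-Q=A(I-P).\tag{11}$$

The pair $(W_0,W_1)$ has density $f(z')f(z)R(z',z)$, where $R(\cdot,z)=\mu Ak(\cdot,z)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(f)$ and $Q^*$ for the adjoint of $Q$, so that $Q^*\xi(z)=\mathbb E^0[\xi(W_0)\mid W_1=z]$. The norms of $L^2(f)$ and $L^2(g)$ are equivalent to $\|\cdot\|_2$.

**Lemma 11.** *We have $c_1c_2\le R\le c_3/c_1$, and $R$ has norm $\|\cdot\|_\nu\lesssim1$ in each argument. Consequently $\|QF\|_\nu+\|Q^*F\|_\nu\lesssim\|F\|_2$. Also, for square integrable $F(W_0,W_1)$,*

$$\operatorname{Var}\sum_{i=1}^NF(W_i,W_{i+1})\lesssim N\,\mathbb E^0F(W_0,W_1)^2.\tag{12}$$

*Proof.* The operator $A$ is a positive kernel of mass at most $1/c_1$ that dominates the identity, and $c_1\le\mu\le1$. This gives the bounds on $R$ and its smoothness in the second argument. Smoothness in the first argument follows from C4 and $R(\cdot,z)=\mu k(\cdot,z)+P\bar\omega R(\cdot,z)$.

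Since $R\ge c_1c_2$, the norm of $Q$ on the centered functions in $L^2(f)$ is at most $1-c_1c_2$. The covariance at lag $i\ge1$ in (12) is therefore at most $(1-c_1c_2)^{i-1}\mathbb E^0F^2$. □

The bounded bilinear form $\mathcal E(\gamma,u)=\langle\gamma,(I-Q)u\rangle$ satisfies

$$\mathcal E(u,u)=\tfrac12\mathbb E^0\{u(X_0)-u(X_1)\}^2\gtrsim\|u\|_2^2,\qquad u\in\mathcal V_j^0,$$

because the density of $(X_0,X_1)$ is bounded below. Hence there is a unique $\gamma_l\in\mathcal V_j^0$ such that $\xi_l=\chi_l-\gamma_l$ is orthogonal to $(I-Q)\mathcal V_j$, and $\|\xi_l\|_2\lesssim1$. Define $M(x)=(Q^*\xi_l(x,y))_{l,y}$. By Lemma 11, $M$ is continuous and bounded uniformly in $j$.

**Lemma 12.** *For each $j$ there is $c\in\mathbb R^L$ with*

$$\sup_x|M(x)g(\cdot\mid x)-c|\lesssim2^{-j\nu}.\tag{13}$$

*If $\ell$ is large enough, then for all $j$ and $x$, all $v$ as in C5, and all vectors $\theta$ with zero sum,*

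$$\inf_{c'\in\mathbb R^L}\int|M(\tilde x)v(\tilde x,\cdot)-c'|^2d\tilde x\gtrsim\|v\|_2^2,\qquad |M(x)\theta|\gtrsim|\theta|.\tag{14}$$

*Proof.* By C1 and continuity, $k_x(x')=\sum_yg(y\mid x)k((x',y'),(x,y))$ does not depend on $y'$. The kernel $H(x',\cdot)$ has density $k_x(x')h(x)\ge c_2h(x)$, and $\int k_xh=1$. So the series $\Gamma_x=\sum_{t\ge0}H^t(k_x-1)$ converges geometrically in the uniform norm.

Since $P=H$ on functions of the design, $\Gamma_x=k_x-1+P\Gamma_x$. By C4, this gives $\|\Gamma_x\|_\nu\lesssim1$. By (11), it also gives

$$\sum_yg(y\mid x)R(\cdot,(x,y))=\mu Ak_x=\mu A1+\mu(I-Q)\Gamma_x.\tag{15}$$

Take the inner product with $\xi_l$, and approximate $\Gamma_x$ from $\mathcal V_j$ by Lemma 2. This proves (13) with $c_l=\mu\langle\xi_l,A1\rangle$.

For (14), let $C$ denote constants independent of $\ell$ and $j$. Fix $x$ and $\tilde x$, and let

$$\sigma=\sum_yv(x,y)\delta_{(x,y)}-\sum_yv(\tilde x,y)\delta_{(\tilde x,y)},\qquad F=\int R(\cdot,z)\,\sigma(dz).$$

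Write $|\sigma|$ for the total variation of $\sigma$. Note that $\langle1,F\rangle=0$. By coercivity of $\mathcal E$, there is $u\in\mathcal V_j^0$, with $\|u\|_2\le C|\sigma|$, such that $D=F-(I-Q)u$ is orthogonal to $\mathcal V_j$. The vector $b=M(x)v(x,\cdot)-M(\tilde x)v(\tilde x,\cdot)$ then has coordinates

$$b_l=\langle\xi_l,F\rangle=\langle\xi_l,D\rangle=\langle\chi_l,D\rangle.$$

We have $\langle D,D\rangle=\langle D,F+Qu\rangle$, and $\|F+Qu\|_\nu\le C|\sigma|$ by Lemma 11. By equicontinuity, $F+Qu$ is within uniform distance $\varepsilon_\ell|\sigma|$ of a combination of the $\chi_l$ with coefficients at most $C|\sigma|$, where $\varepsilon_\ell\to0$. As $\|D\|_2\le C|\sigma|$, it follows that

$$\|D\|_2^2\le C\sqrt L\,|\sigma|\,|b|+C\varepsilon_\ell|\sigma|^2.$$

On the other hand, (11) gives

$$(I-P\bar\omega)D=\mu\int k(\cdot,z)\,\sigma(dz)-(I-H)u.$$

The last term is annihilated by $\Pi$, so $\|\Lambda_xv-\Lambda_{\tilde x}v\|_{L^2(g)}\le C\|D\|_2$. Integrating over $(x,\tilde x)$ and using C5,

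$$c_5\|v\|_2^2\le C\sqrt L\,\|v\|_2\Big(\iint|b|^2\Big)^{1/2}+C\varepsilon_\ell\|v\|_2^2.$$

Choose $\ell$ with $C\varepsilon_\ell\le c_5/2$. Since $\iint|b|^2$ is twice the infimum in (14), the first inequality follows. For the second, take $v=\theta$ on a neighborhood of $x$ and $v=0$ elsewhere, take $c'=0$, and shrink the neighborhood. □

**Lemma 13.** *Let $J=2^{jd}\le n/(\ln n)^2$. There is an event $\Omega$ with $\mathbb P^0(\Omega^c)\lesssim J/n$ and*

$$\sup_x\mathbb E^0\big[\mathbf 1_\Omega|\hat M(x)-M(x)|^2\big]\lesssim J/n+2^{-2j\nu}.$$

*Proof.* (i) *The event.* For a small constant $a>0$, define $\Omega_1$ and $\Omega_2$ by

$$\frac1N\sum_{i=1}^{N-1}\{u(X_i)-u(X_{i+1})\}^2\ge a\|u\|_2^2\qquad\text{for all }u\in\mathcal V_j^0,$$

$$\frac1N\sum_{i=N+2}^{2N}u(X_i)^2\mathbf 1\{Y_i=y\}\ge a\|u\|_2^2\qquad\text{for all }u\in\mathcal V_j,\ y\in\mathcal Y,$$

respectively. Let $\Omega=\Omega_1\cap\Omega_2$.

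Given the earlier records, the law of $(W_{2i-1},W_{2i})$ dominates $\delta$ times the uniform law, for some $\delta\gtrsim1$. We can thus realize the sample so that, on i.i.d. events of probability $\delta$, these pairs equal i.i.d. uniform pairs. Keeping only those terms bounds each of the two unnormalized sums below by a sum of independent positive semidefinite matrices. These matrices have dimension and norm $O(J)$, and their sum has mean $\gtrsim nI$.

We apply the matrix Chernoff inequality [15, Theorem 1.1]. For independent positive semidefinite $q\times q$ matrices of norm at most $K$, whose sum has mean at least $\tau I$, it states that the least eigenvalue of the sum is below $\tau/2$ with probability at most $qe^{-\tau/(8K)}$. Therefore $\mathbb P^0(\Omega^c)\lesssim Je^{-n/(CJ)}\lesssim J/n$.

(ii) *The balancing step.* Use the cyclic convention of Step 1, and put

$$S(u)=\frac1N\sum_{i=1}^N\xi_l(W_i)\{u(X_i)-u(X_{i+1})\}.$$

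For cyclic sums, $\sum_iu(X_i)\{u(X_i)-u(X_{i+1})\}=\frac12\sum_i\{u(X_i)-u(X_{i+1})\}^2$. So (6) is nonsingular on $\Omega_1$. Taking $u=\hat\gamma_l-\gamma_l$ in (6) gives

$$\|\hat\gamma_l-\gamma_l\|_2^2\lesssim\sum_\alpha S(e_\alpha)^2,$$

where $(e_\alpha)$ is an orthonormal basis of $\mathcal V_j^0$. The terms of $S$ with $i<N$ are centered by the definition of $\xi_l$, and $\sum_\alpha e_\alpha^2\lesssim J$. Applying (12) to those terms and bounding the last one directly,

$$\mathbb E^0\big[\mathbf 1_{\Omega_1}\|\hat\xi_l-\xi_l\|_2^2\big]\lesssim J/n.\tag{16}$$

(iii) *The regression step.* First apply Step 2 to a fixed function $\xi$. By Lemmas 2 and 11, $Q^*\xi(\cdot,y)$ is within uniform distance $O(2^{-j\nu}\|\xi\|_2)$ of some $w\in\mathcal V_j$. Let $(e_\alpha)$ now be an orthonormal polynomial basis on the cube containing $x$. It has a bounded number of elements. On $\Omega_2$, the squared difference between the fit at $x$ and $w(x)$ is

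$$\lesssim J\sum_\alpha\Big(\frac1N\sum_{N<i<2N}\{\xi(W_i)-w(X_{i+1})\}\,e_\alpha(X_{i+1})\mathbf 1\{Y_{i+1}=y\}\Big)^2.$$

Each summand has mean $O(2^{-j\nu}J^{-1/2}\|\xi\|_2)$. Its second moment is $O(\|\xi\|_2^2)$, because the pair density is bounded. By (12), the fit estimates $Q^*\xi(x,y)$ on $\Omega_2$ with mean squared error $\lesssim\|\xi\|_2^2(2^{-2j\nu}+J/n)$.

The joint density of the two halves of the sample is at most $\sup R$ times the product of their densities. At the cost of this factor, we may therefore substitute $\xi=\hat\xi_l$ and integrate over the first half. The lemma follows from (16) and $\|Q^*(\hat\xi_l-\xi_l)\|_\infty\lesssim\|\hat\xi_l-\xi_l\|_2$. □

**Lemma 14.** *Assume C1 and C3, with $\mathcal Y=\{0,1\}$ and a design that is not i.i.d. Suppose that*

$$\mathbb P(V_1=1\mid\mathcal F_0,U_1=x)=\pi_0(U_0,x)+\pi_1(x)V_0,\qquad\inf|\pi_1|>0.$$

*Then C5 holds, with $c_5$ depending only on $c_2$, $c_3$, $\inf|\pi_1|$ and the law of the design.*

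*Proof.* Write $\bar r=g(1\mid\cdot)$, and let $k_x$ be as in the proof of Lemma 12. Direct calculation gives

$$\Lambda_xv(x',y')=s(x)k_x(x')\{y'-\bar r(x')\},\qquad s(x)=\frac{v(x,1)\pi_1(x)}{\bar r(x)\{1-\bar r(x)\}}.$$

Put $\tilde s(x)=s(x)\|k_x\|_2$ and $K\tilde s=\int\tilde s(x)\,k_x/\|k_x\|_2\,dx$. The left side of (4) is at least a constant times $\|\tilde s\|_2^2-\|K\tilde s\|_2^2$, and $\|\tilde s\|_2$ is at least a constant times $\|v\|_2$.

The operator $K$ has Hilbert–Schmidt norm one. Its operator norm is therefore less than one unless it has rank one. In that case the functions $k_x$ are proportional, and hence equal, because $\int k_xh=1$. The design would then be i.i.d. □

## 4. Proof of Theorems

*Proof of Theorem 3.* (i) Use primes for the second model, and set

$$\lambda=\omega/\omega',\qquad a(x)=\mathbb E[\lambda(Z_0)\mid U_0=x],\qquad\eta=\lambda/a-1.$$

By (2), $g'$ is proportional to $\lambda g$. So $h'$ is proportional to $ah$, and $g'(dy\mid x)=(1+\eta)g(dy\mid x)$. It remains to check the second condition in (3).

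For a bounded function $u(x)$, put $\phi=H'u$ and $F=\phi+(u-\phi)/\omega'$. By C1, (10) holds in the second model. Lemma 10 gives $\mathbb E^0[F(W_1)\mid\mathcal G_0]=\phi(X_0)$, which is a property of the common sample law. Applying Lemma 10 to the first model, we obtain

$$\mathbb E\big[\phi(U_1)+\lambda(Z_1)(u-\phi)(U_1)\mid\mathcal F_0\big]=\phi(U_0).$$

Multiply by a residual $\zeta$ and take expectations. By C1, $\zeta$ is orthogonal to every bounded function of $U_1$, as well as to every bounded function of $U_0$. Thus

$$\mathbb E\big[\zeta\,\eta(Z_1)\,a(U_1)(u-H'u)(U_1)\big]=0.$$

Now choose $u(x)=\mathbb E[\zeta\eta(Z_1)\mid U_1=x]$. The last equation becomes

$$0=\int u\,(u-H'u)\,dh'=\tfrac12\mathbb E'\{u(U_1)-u(U_0)\}^2.$$

By ergodicity, $u$ is constant $h'$-almost everywhere, and hence $h$-almost everywhere. So $\eta\in\mathcal N$.

(ii) Put $\varepsilon=(1-\bar c)/(1+\bar c)$ and $\lambda=(1+\eta)/(1+\varepsilon)$, so that $\bar c\le\lambda\le1$. Take the $\lambda$-sample as the new population, with noise $\omega'=\omega/\lambda\in[c_1,1]$. This pair has the same sample law as the original one. Its population is ergodic, has design law $h$, and satisfies (7). We must show that its design is exogenous and Markov.

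Given a bounded function $u(x)$, let $\phi$ be the fixed point of the contraction

$$\phi\longmapsto\mathbb E\big[\lambda(Z_1)u(U_1)+\{1-\lambda(Z_1)\}\phi(U_1)\mid U_0=\cdot\,\big]$$

on $L^\infty(h)$. Since $\mathbb E[\lambda(Z_1)\mid U_1]$ is a positive constant, taking expectations gives $\mathbb E(u-\phi)(U_1)=0$.

By (3), $\eta(Z_1)(u-\phi)(U_1)$ is therefore orthogonal to every residual. By C1, so is $\phi(U_1)+\lambda(Z_1)(u-\phi)(U_1)$. The conditional mean of this variable given $\mathcal F_0$ thus depends only on $U_0$, and it equals $\phi(U_0)$ by the choice of $\phi$. This is (10) with $\lambda$ and $u$ in place of $\omega$ and $F$. By Lemma 10, the $\lambda$-sample satisfies C1.

Finally, (7) gives $r'-r=\mathbb E[\rho(V_0)\eta(Z_0)\mid U_0=\cdot\,]$. As $\mathcal N$ is a linear space, the criterion follows. If $\mathcal N=\{0\}$, part (i) gives $\omega/\omega'=a(x)$. □

*Proof of Corollary 4.* Note that $\epsilon_t$ is a measurable function of $Z_t$. Let $\eta\in\mathcal N$ and $\eta_x(e)=\eta(x,G(x,e))$, so that $\mathbb E\eta_x(\epsilon_1)=0$ for $h$-almost all $x$. Let $a$ be bounded, and let $\beta$ be a bounded centered function of $(\epsilon_t)_{t\le0}$. Then $\zeta=a(U_0)\beta$ is a residual, and

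$$\mathbb E[\zeta\eta(Z_1)\mid U_1=x]=\mathbb E[a(U_0)\mid U_1=x]\;\mathbb E[\beta\eta_x(\epsilon_1)].$$

Taking $a=1$ shows that the second factor is constant in $x$. If the design is not i.i.d., some $a$ makes the first factor nonconstant, so the second factor is zero. Letting $\beta$ range over a countable dense family gives $\mathbb E[\eta_x(\epsilon_1)\mid\epsilon_t,\,t\le0]=0$ for almost all $x$. Completeness yields $\eta=0$.

Conversely, if the design is i.i.d., then $U_1$ is independent of $(\mathcal F_0,\epsilon_1)$. Every bounded centered function of $\epsilon_1$ then lies in $\mathcal N$. If instead completeness fails for a function $b$, then $\mathbb E[\zeta b(\epsilon_1)\mid U_1]=0$ for every residual, so $b(\epsilon_1)\in\mathcal N$. The first of these two cases requires that $\epsilon_1$ is not a.s. constant. We exclude that trivial case from the "only if" assertion of the corollary, since then $V_t$ is a function of $U_t$ and $\mathcal N=\{0\}$ for every design.

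For a Gaussian sequence that is not i.i.d., $\epsilon_1$ is the sum of a nondegenerate Gaussian predictor and an independent, possibly zero, Gaussian innovation. Completeness follows because Gaussian convolution is injective on $L^\infty(\mathbb R)$. □

*Proof of (8).* Put $e(x)=|\hat M(x)-M(x)|+2^{-j\nu}$ and $v(x,\cdot)=\hat g(\cdot\mid x)-g(\cdot\mid x)$. By the definition of Step 3 and (13),

$$\int|\hat M(x)\hat g(\cdot\mid x)-\hat c|^2dx\le\int|\hat M(x)g(\cdot\mid x)-c|^2dx\lesssim\|e\|_2^2.$$

Hence $\int|M(x)v(x,\cdot)-(\hat c-c)|^2dx\lesssim\|e\|_2^2$. The first inequality in (14) gives $\|v\|_2\lesssim\|e\|_2$. Since $M$ is bounded, also $|\hat c-c|\lesssim\|e\|_2$.

At a fixed point $x$,

$$|\hat M(x)\hat g(\cdot\mid x)-\hat c|\le|\hat M(x)g(\cdot\mid x)-\hat c|\lesssim e(x)+\|e\|_2.$$

Therefore $|M(x)v(x,\cdot)|\lesssim e(x)+\|e\|_2$. By the second inequality in (14), the same bound holds for $|v(x,\cdot)|$. Since $\hat r_j$ is bounded, Lemma 13 yields

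$$\sup_x\mathbb E^0|\hat r_j(x)-r(x)|^2\lesssim2^{jd}/n+2^{-2j\nu}\qquad\text{whenever }2^{jd}\le n/(\ln n)^2.\tag{17}$$

The stated choice of $j$ gives (8). □

*Proof of (9).* Fix $x$ and $\delta>0$. By (17) and Markov's inequality, there is a constant $C_\delta$ such that each block estimator at a level $j\le j_1$ has error greater than $C_\delta(t_j+2^{-j\nu})$ with probability at most $\delta$.

The joint density of the blocks is at most $(\sup R)^B$ times the product of their densities. The median therefore exceeds the same error bound with probability at most $(2\sqrt\delta\sup R)^B$. Fix $\delta$ so that $2\sqrt\delta\sup R\le e^{-2}$. Outside an event of probability $(j_1+1)n^{-2}$, we then have

$$|\tilde r_j(x)-r(x)|\le C_\delta(t_j+2^{-j\nu})\qquad\text{for all }j\le j_1.$$

Let $j^*$ be the least $j$ with $2^{-j\nu}\le t_j$. For large $n$, $j^*\le j_1$ and $t_{j^*}\lesssim(\ln n/n)^{\nu/(2\nu+d)}$. If $\kappa>2C_\delta(1+2^{d/2})$, all increments with $j\ge j^*$ are discarded. Each discarded increment with $j<j^*$ is smaller than $\kappa t_j$. Thus

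$$|\hat r^{\,\mathrm{non}}(x)-r(x)|\le|\tilde r_{j^*}(x)-r(x)|+\kappa\sum_{j<j^*}t_j\lesssim t_{j^*}.$$

On the exceptional event the error is $O(\ln n)$, which contributes $O(n^{-2}\ln^3n)$ to the risk. □

*Proof of the lower bound in Theorem 5.* Fix a point $x_0$ and take $\omega\equiv1$. Let the design have transition density

$$k_x(x')=1+\tfrac12\cos(2\pi x_1')\cos(2\pi x_1),$$

so that $h=1$. For a function $r$ with values in $[1/2,3/5]$, define

$$\mathbb P(V_1=1\mid\mathcal F_0,U_1=x)=r(x)+\tfrac14\{V_0-r(U_0)\}.$$

The stationary chain has regression function $r$, and

$$k((x',y'),(x,y))=k_x(x')\Big[1+\frac{\{y'-r(x')\}\{y-r(x)\}}{4r(x)\{1-r(x)\}}\Big].$$

Choose a smooth, compactly supported $\psi$ with $0\le\psi\le\psi(0)=1/10$. Let $b=n^{-1/(2\nu+d)}$, and compare

$$r_0=\tfrac12,\qquad r_1=\tfrac12+b^\nu\psi\big((\cdot-x_0)/b\big).$$

Both chains satisfy C1–C3, and by Lemma 14 also C5, with constants independent of $n$. In either argument, the difference of their kernels $k$ is $O(b^\nu)$, and its derivatives of order $m+1$ are $O(b^{\nu-m-1})$. Its differences of order $m+1$ and step $t$ are therefore

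$$O\big(\min\{b^\nu,\ |t|^{m+1}b^{\nu-m-1}\}\big)=O(|t|^\nu).$$

So C4 holds uniformly in $n$ as well.

All the conditional success probabilities lie in $[1/4,3/4]$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(W_1,\dots,W_n)$ is

$$O\big(n\|r_1-r_0\|_2^2\big)=O(nb^{2\nu+d})=O(1).$$

Two laws with divergence at most $K$ cannot be tested with maximal error probability below $e^{-K}/4$ [16, Theorem 2.2]. Since $r_1(x_0)-r_0(x_0)=b^\nu/10$, every estimator has risk at least a constant times $b^{2\nu}=n^{-2\nu/(2\nu+d)}$ at one of the two chains. □

## References

[1] J. Chen and J. Kou, "Nonparametric pointwise estimation for a regression model with multiplicative noise," *Journal of Function Spaces*, vol. 2021, Article ID 1599286, 2021.

[2] Y. P. Chaubey, C. Chesneau, and E. Shirazi, "Wavelet-based estimation of regression function for dependent biased data under a given random design," *Journal of Nonparametric Statistics*, vol. 25, pp. 53–71, 2013.

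[3] G. Tang, R. J. A. Little, and T. E. Raghunathan, "Analysis of multivariate missing data with nonignorable nonresponse," *Biometrika*, vol. 90, pp. 747–764, 2003.

[4] X. d'Haultfœuille, "A new instrumental method for dealing with endogenous selection," *Journal of Econometrics*, vol. 154, pp. 1–15, 2010.

[5] C. Breunig, E. Mammen, and A. Simoni, "Nonparametric estimation in case of endogenous selection," *Journal of Econometrics*, vol. 202, pp. 268–285, 2018.

[6] K. Zhang, J. Zhang, B. Huang, B. Schölkopf, and C. Glymour, "On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection," in *Uncertainty in Artificial Intelligence*, 2016.

[7] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth, "Estimation beyond missing (completely) at random," arXiv:2410.10704.

[8] Y. Li, W. Miao, I. Shpitser, and E. J. Tchetgen Tchetgen, "A self-censoring model for multivariate nonignorable nonmonotone missing data," arXiv:2207.08535.

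[9] F. Barsotti, Y. De Castro, T. Espinasse, and P. Rochet, "Estimating the transition matrix of a Markov chain observed at random times," *Statistics and Probability Letters*, vol. 94, pp. 98–105, 2014.

[10] D. Duffie and P. Glynn, "Estimation of continuous-time Markov processes sampled at random time intervals," *Econometrica*, vol. 72, pp. 1773–1808, 2004.

[11] K. Petersen, *Ergodic Theory*, Cambridge University Press, 1983.

[12] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, vol. 37, pp. 424–438, 1969.

[13] R. A. DeVore and V. A. Popov, "Interpolation of Besov spaces," *Transactions of the American Mathematical Society*, vol. 305, pp. 397–414, 1988.

[14] R. L. Prentice and R. Pyke, "Logistic disease incidence models and case-control studies," *Biometrika*, vol. 66, pp. 403–411, 1979.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

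[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
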